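# A Short Convergence Proof for the Two-stage Descent Method for Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the two-stage descent method of Sun and Liu converges when the mapping is continuous and monotone and the problem with multipliers has a solution. One elementary inequality handles both stages, and one limit argument gives both the finiteness of the line search and convergence when its steps tend to zero. The result concerns the second step length derived in Sun and Liu's analysis. Their algorithm is printed with a factor $1-\delta$ missing from this step length, and an example shows that the printed version can diverge.

**AMS Subject Classification:** 65K15, 90C33, 90C25

## 1 Introduction

Let $X\subseteq R^n$ be nonempty, closed and convex, and let $f:X\to R^n$, $A\in R^{m\times n}$ and $b\in R^m$. Put $S=\{x\in X\mid Ax=b\}$. The problem VI$(f,S)$ asks for $x^*\in S$ with $(x-x^*)^\top f(x^*)\ge0$ for all $x\in S$. Introducing a multiplier $y$ for the equations leads to the problem VI$(F,\Omega)$: find $u^*\in\Omega$ such that

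$$(u-u^*)^\top F(u^*)\ge0\qquad\forall u\in\Omega,\tag{1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad\Omega=X\times R^m.$$

The $x$-part of a solution of (1) solves VI$(f,S)$.

Alternating direction methods, which go back to [2], solve an auxiliary variational inequality in every iteration. The method of Sun and Liu [1] uses only projections and values of $f$. Its first stage moves along the projection and contraction direction of He [3], D. Sun [4] and Solodov and Tseng [5]. Its second stage rescales the resulting displacement. The main theorem of [1], Theorem 3.2, asserts convergence of the whole sequence when $f$ is continuous and monotone and a solution exists.

The proof in [1] optimizes a separate progress function for each stage and bounds the first step length from below. It also takes finiteness of the line search from Han [6] and uses two monotonicity properties of the projection residual in the step size (see [7]). Among analyses of related methods, the closest to ours are those of Tseng [8] and Briceño-Arias and Davis [9], which work in Hilbert space. In [9], monotonicity of the scaled residual is used both for the line search and for convergence. Johnstone and Eckstein [10] treat continuous operators in projective splitting through estimates based on uniform continuity.

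The proof below needs no progress functions, no lower bound for the first step length and no comparison of residuals at different step sizes. It rests on two observations.

* Both stages are the same operation: a relaxed projection onto a half-space containing the solutions, followed by projection onto $\Omega$. One inequality can therefore be applied twice.
* If the line search rejects steps tending to zero at a convergent sequence of points, then the limit is a solution. The constant sequence is a special case, so the line search needs no separate analysis.

The tools themselves are classical. The half-space inequality belongs to the relaxation method [11, 12]; see [13] for its role in splitting methods. Lemma 3.1 is the standard estimate of [3–5]. Passing to the limit along rejected steps is done in [8, 9], and, as we recall it, [4] contains a statement about compact sets without solutions that is essentially equivalent to Lemma 3.2. Our contribution is the reduction of the theorem of [1] to these few facts, each with a direct proof.

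One correction is necessary. The step length printed in [1, (14)] lacks a factor $1-\delta$ that is present in the step length derived and analysed in [1, (18)–(20)]. We prove the theorem for the latter, over the whole parameter range of [1]. For the printed formula the theorem is false in general.

Section 2 fixes the notation and proves the half-space inequality. Section 3 states the algorithm and proves convergence. Section 4 gives the counterexample to the printed formula.

## 2 Preliminaries

Throughout, $f$ is continuous on $X$ and monotone, that is, $(x-x')^\top(f(x)-f(x'))\ge0$ for all $x,x'\in X$. The solution set $\Omega^*$ of (1) is assumed nonempty. The terms containing $A$ cancel in the identity

$$(u-u')^\top(F(u)-F(u'))=(x-x')^\top(f(x)-f(x')),\tag{2}$$

so $F$ is monotone as well.

Let $P_\Omega$ be the Euclidean projection onto $\Omega$. We use two textbook facts: $P_\Omega$ is nonexpansive, and a point $p\in\Omega$ equals $P_\Omega(w)$ if and only if $(p-w)^\top(z-p)\ge0$ for all $z\in\Omega$. For $u\in\Omega$ and $\beta>0$ define

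$$p=P_\Omega[u-\beta F(u)],\qquad r(u,\beta)=u-p,\qquad d(u,\beta)=r(u,\beta)-\beta\,(F(u)-F(p)).$$

Both $r$ and $d$ are continuous in $(u,\beta)$. If $r=(r_1,r_2)$ is split in the same way as $u=(x,y)$, then

$$d=\begin{pmatrix}r_1-\beta f(x)+\beta f(x-r_1)+\beta A^\top r_2\\ r_2-\beta Ar_1\end{pmatrix},$$

which is the direction used in [1]. The characterization of $p$ reads

$$\big(F(u)-r(u,\beta)/\beta\big)^\top(z-p)\ge0\qquad\forall z\in\Omega.\tag{3}$$

It also shows that $r(u,\beta)=0$ if and only if $u\in\Omega^*$.

**Lemma 2.1.** Let $u,a\in R^{n+m}$, $z\in\Omega$, $t\ge0$ and $\gamma\in(0,2)$. If $(u-z)^\top a\ge t\|a\|^2$, then

$$\|P_\Omega[u-\gamma ta]-z\|^2\le\|u-z\|^2-\gamma(2-\gamma)t^2\|a\|^2.$$

**Proof.** Since $P_\Omega$ is nonexpansive and fixes $z$, the left side is at most $\|u-z\|^2-2\gamma t(u-z)^\top a+\gamma^2t^2\|a\|^2$. Now use the hypothesis. ∎

## 3 Main results

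Fix $\delta\in(0,1)$. A step $\beta>0$ is *accepted at* $u\in\Omega$ if

$$\beta\|f(x)-f(x-r_1(u,\beta))\|\le\delta\|r(u,\beta)\|,\tag{4}$$

and *rejected* otherwise. The first lemma concerns accepted steps, and the second concerns rejected ones.

**Lemma 3.1.** If $\beta$ is accepted at $u\in\Omega$, then

$$(u-u^*)^\top d(u,\beta)\ge(1-\delta)\|r(u,\beta)\|^2\qquad\forall u^*\in\Omega^*.$$

**Proof.** By (3) with $z=u^*$, we have $(p-u^*)^\top(r-\beta F(u))\ge0$. By monotonicity and (1), we have $(p-u^*)^\top F(p)\ge(p-u^*)^\top F(u^*)\ge0$. Hence $(p-u^*)^\top d\ge0$. Since $u=p+r$, (2) and (4) give

$$(u-u^*)^\top d\ge r^\top d=\|r\|^2-\beta r_1^\top(f(x)-f(x-r_1))\ge(1-\delta)\|r\|^2.\qquad∎$$

**Lemma 3.2.** Let $w^j\to\bar u$ in $\Omega$, and let $t_j>0$ with $t_j\to0$. If $t_j$ is rejected at $w^j$ for every $j$, then $\bar u\in\Omega^*$.

**Proof.** By continuity, $p^j=P_\Omega[w^j-t_jF(w^j)]\to\bar u$. Let the subscript $x$ denote the $x$-part of a vector. Rejection means that

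$$\delta\,\|r(w^j,t_j)\|/t_j<\|f(w^j_x)-f(p^j_x)\|,$$

and the right side tends to $0$. Taking the limit in (3) at $(w^j,t_j)$ therefore gives $F(\bar u)^\top(z-\bar u)\ge0$ for all $z\in\Omega$. ∎

We now state the method, writing $\alpha_k$ for the first trial step of iteration $k$. The parameters of [1] are the special case $\alpha_0=1$, $\gamma_1,\gamma_2\in[1,2)$ and $\varepsilon>0$.

**Algorithm 3.1** (Sun and Liu [1], with the step length of [1, (18)–(20)]).

**Step 0.** Take $u^0\in\Omega$, $\varepsilon\ge0$, $\alpha_0>0$, $\mu,\delta,v\in(0,1)$, $\gamma_1,\gamma_2\in(0,2)$, and numbers $\mu_k\ge0$ with $\sum_k\mu_k<\infty$. Put $k=0$.

**Step 1.** Stop if $r(u^k,\alpha_k)=0$ or $\|r(u^k,\alpha_k)\|<\varepsilon$. Otherwise let $\beta_k$ be the first of $\alpha_k,\mu\alpha_k,\mu^2\alpha_k,\dots$ that is accepted at $u^k$.

**Step 2.** With $r^k=r(u^k,\beta_k)$ and $d^k=d(u^k,\beta_k)$, put

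$$\rho_k=(1-\delta)\|r^k\|^2/\|d^k\|^2,\qquad\tilde u^k=P_\Omega[u^k-\gamma_1\rho_kd^k].$$

**Step 3.** With $a^k=u^k-\tilde u^k$ and $\Lambda_k=\gamma_1(2-\gamma_1)(1-\delta)\rho_k\|r^k\|^2$, put

$$\lambda_k=\frac{\|a^k\|^2+\Lambda_k}{2\|a^k\|^2},\qquad u^{k+1}=P_\Omega[u^k-\gamma_2\lambda_ka^k].$$

**Step 4.** If $\beta_k\|f(x^k)-f(x^k-r_1^k)\|\ge v\|r^k\|$, put $\alpha_{k+1}=(1+\mu_k)\beta_k$. Otherwise put $\alpha_{k+1}=\beta_k$. Increase $k$ by one and return to Step 1.

**Lemma 3.3.** Every iteration that does not stop in Step 1 is well defined. With $c=\gamma_1\gamma_2(2-\gamma_1)(2-\gamma_2)>0$, it satisfies

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-c\,\rho_k^2\|d^k\|^2\qquad\forall u^*\in\Omega^*.\tag{5}$$

**Proof.** Since the algorithm does not stop, $u^k\notin\Omega^*$. Lemma 3.2 with $w^j=u^k$ and $t_j=\mu^j\alpha_k$ shows that some trial step is accepted. As $r^k\ne0$, Lemma 3.1 gives $d^k\neq0$ and $(u^k-u^*)^\top d^k\ge\rho_k\|d^k\|^2$. Note that $\Lambda_k=\gamma_1(2-\gamma_1)\rho_k^2\|d^k\|^2>0$. Lemma 2.1 thus yields

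$$\|\tilde u^k-u^*\|^2\le\|u^k-u^*\|^2-\Lambda_k.$$

In particular $a^k\ne0$. Substituting $\tilde u^k=u^k-a^k$ and expanding turns this inequality into

$$(u^k-u^*)^\top a^k\ge\tfrac12(\|a^k\|^2+\Lambda_k)=\lambda_k\|a^k\|^2,$$

which is again the hypothesis of Lemma 2.1. Hence

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma_2(2-\gamma_2)\lambda_k^2\|a^k\|^2.$$

Finally, $\lambda_k\|a^k\|=\frac12(\|a^k\|+\Lambda_k/\|a^k\|)\ge\sqrt{\Lambda_k}$ by the inequality of arithmetic and geometric means. This proves (5). ∎

**Theorem 3.1.** Let $f$ be continuous and monotone on $X$, and let $\Omega^*\ne\emptyset$. Then Algorithm 3.1 is well defined. If it generates an infinite sequence $\{u^k\}$, then the whole sequence converges to a solution of VI$(F,\Omega)$.

**Proof.** The first claim is part of Lemma 3.3. By (5), $\{u^k\}$ is bounded, $\rho_k\|d^k\|\to0$, and the distance from $u^k$ to any given solution is nonincreasing. It therefore suffices to find one cluster point in $\Omega^*$. Steps 1 and 4 give

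$$\beta_k\le\alpha_{k+1}\le(1+\mu_k)\beta_k\le(1+\mu_k)\alpha_k,\tag{6}$$

so $\beta_k\le\alpha_0\exp(\sum_j\mu_j)$ for all $k$.

Suppose that $\inf_k\beta_k>0$. Then $\{(u^k,\beta_k)\}$ has a cluster point $(\bar u,\bar\beta)$ with $\bar\beta>0$. By the definition of $\rho_k$,

$$(1-\delta)\|r(u^k,\beta_k)\|^2=\big(\rho_k\|d^k\|\big)\,\|d(u^k,\beta_k)\|.$$

Passing to the limit along a subsequence gives $r(\bar u,\bar\beta)=0$, so $\bar u\in\Omega^*$.

Suppose that $\inf_k\beta_k=0$. Then there are infinitely many $k$ with $\beta_k<\min_{j<k}\beta_j$, and $\beta_k\to0$ along them. For each such $k$, (6) gives $\beta_k<\beta_{k-1}\le\alpha_k$, so the step $\beta_k/\mu$ was tried and rejected at $u^k$. By Lemma 3.2, any cluster point of these $u^k$ lies in $\Omega^*$. ∎

**Remark 3.1.** If $\varepsilon>0$, the algorithm stops after finitely many iterations. Otherwise $u^k\to\bar u\in\Omega^*$. Since $r(\bar u,\alpha_k)=0$ and $\{\alpha_k\}$ is bounded, we would get

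$$\|r(u^k,\alpha_k)\|\le2\|u^k-\bar u\|+\alpha_k\|F(u^k)-F(\bar u)\|\to0,$$

and the stopping test would be met.

**Remark 3.2.** The decrease in (5) equals $\gamma_2(2-\gamma_2)\Lambda_k$, which is four times the decrease obtained in [1, (22)].

## 4 Numerical example

Formula (14) of [1] prints the second step length as

$$\lambda_k'=\frac{\|a^k\|^2+\gamma_1(2-\gamma_1)\rho_k\|r^k\|^2}{2\|a^k\|^2}=\frac{\|a^k\|^2+\Lambda_k/(1-\delta)}{2\|a^k\|^2}.$$

The following exact computation shows that Theorem 3.1 fails if $\lambda_k$ is replaced by $\lambda_k'$. Take

$$X=R^2,\qquad A=(0,\ 1),\qquad b=0,\qquad f(x)=\tfrac45x.$$

The only solution of (1) is $u^*=0$. Choose $\delta=4/5$ and $\gamma_1=\gamma_2=7/5$, the values used in the experiments of [1]. Let $\alpha_0=1$, $\mu_k\equiv0$, $\varepsilon=10^{-6}$ and $u^0=(1,0,0)^\top$.

At any nonzero multiple $u^k$ of $u^0$, the step $1$ satisfies (4) with equality. Therefore $\beta_k=\alpha_{k+1}=1$, and

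$$r^k=\tfrac45u^k,\qquad d^k=\tfrac4{25}u^k,\qquad\rho_k=5,\qquad a^k=\tfrac{28}{25}u^k.$$

Table 1 compares the two step lengths. With the printed one, $\|r^k\|\ge4/5$ for all $k$, so the algorithm never stops, and $\|u^k\|\to\infty$.

Table 1: One iteration with each step length

| Step length | Value | Next iterate |
|---|---|---|
| $\lambda_k$ of Algorithm 3.1 | $5/7$ | $u^{k+1}=-\frac{3}{25}u^k$ |
| $\lambda_k'$ of [1, (14)] | $11/7$ | $u^{k+1}=-\frac{183}{125}u^k$ |

The printed formula does give convergence under the additional restriction $\gamma_2<2(1-\delta)$. Indeed, $\lambda_k\le\lambda_k'\le\lambda_k/(1-\delta)$, so $\gamma_2\lambda_k'=\theta_k\lambda_k$ with $\theta_k$ in the compact interval $[\gamma_2,\gamma_2/(1-\delta)]\subset(0,2)$. The proof of Lemma 3.3, with $\theta_k$ in place of $\gamma_2$, gives (5) with a positive constant independent of $k$. The proof of Theorem 3.1 then applies unchanged.

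## References

[1] M. Sun, J. Liu, A two-stage descent method with optimal step-sizes for monotone variational inequality problems, *Advanced Modeling and Optimization*, vol. 12, no. 3, 2010.

[2] D. Gabay, B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, *Computers and Mathematics with Applications*, vol. 2, pp. 17–40, 1976.

[3] B. S. He, A class of projection and contraction methods for monotone variational inequalities, *Applied Mathematics and Optimization*, vol. 35, pp. 69–76, 1997.

[4] D. Sun, A class of iterative methods for solving nonlinear projection equations, *Journal of Optimization Theory and Applications*, vol. 91, pp. 123–140, 1996.

[5] M. V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM Journal on Control and Optimization*, vol. 34, pp. 1814–1830, 1996.

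[6] D. Han, A modified alternating direction method for variational inequality problems, *Applied Mathematics and Optimization*, vol. 45, pp. 63–74, 2002.

[7] E. M. Gafni, D. P. Bertsekas, Two-metric projection methods for constrained optimization, *SIAM Journal on Control and Optimization*, vol. 22, pp. 936–964, 1984.

[8] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM Journal on Control and Optimization*, vol. 38, pp. 431–446, 2000.

[9] L. M. Briceño-Arias, D. Davis, Forward-backward-half forward algorithm for solving monotone inclusions, *SIAM Journal on Optimization*, vol. 28, pp. 2839–2871, 2018; arXiv:1703.03436.

[10] P. R. Johnstone, J. Eckstein, Projective splitting with forward steps only requires continuity, arXiv:1809.07180, 2018.

[11] S. Agmon, The relaxation method for linear inequalities, *Canadian Journal of Mathematics*, vol. 6, pp. 382–392, 1954.

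[12] T. S. Motzkin, I. J. Schoenberg, The relaxation method for linear inequalities, *Canadian Journal of Mathematics*, vol. 6, pp. 393–404, 1954.

[13] P. L. Combettes, The geometry of monotone operator splitting methods, *Acta Numerica*, vol. 33, 2024; arXiv:2310.08443.
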